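\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\T{\mathbb T}
\def\E{\mathbb E}
\def\cY{\mathcal Y}
\def\cH{\mathcal H}
\def\Ed{\operatorname{Ed}}
\def\Co{\operatorname{Co}}
\def\ax{\mathrm{ax}}
\def\mix{\mathrm{mix}}

\begin{document}

\title{Continuum Limits and Staircasing in Wavelet Frame Based $\ell_0$ Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Zhang, Dong and Lu proposed to restore an image by penalizing the number of its nonzero wavelet frame coefficients, and they computed with a quadratic penalty relaxation of this model. We identify the variational models behind both problems for the Haar and piecewise linear framelets, with any number of levels and any positive band weights. As the resolution grows, the penalty problem $\Gamma$-converges to a Mumford--Shah functional and the $\ell_0$ model to a Potts functional, with explicit constants. Both limits measure edges by a Manhattan length and do not depend on the weights of the mixed bands. The cost of an edge comes from a $2$-adic argument, which shows that in no band can a blurred or oscillating transition be sparser than a sharp step. The mixed bands reappear at the next order. A global minimizer of the $\ell_0$ model on an $n\times n$ grid has only $O(\sqrt n)$ corners, so oblique edges become coarse staircases. The minimum value converges at the rate $n^{-1/2}$, and both exponents are sharp.
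\end{abstract}

\section{Introduction}\label{introduction}

A digital image samples a scene at some resolution, and a restoration model ought to keep its meaning when that resolution changes. The continuum limit of a discrete model expresses this meaning: it says which images the model regards as simple and what it charges for an edge. This paper finds that limit for the wavelet frame based $\ell_0$ model and describes how the minimizers approach it.

\subsection{Image Restoration}

Given data $f=Au+\eta$, where $A$ is linear and $\eta$ is noise, one usually estimates $u$ by minimizing $\frac12\|Au-f\|^2$ plus a regularization term. Mumford and Shah \cite{MS} took for this term the Dirichlet energy away from the edges plus the length of the edges. Restricting their functional to piecewise constant images gives the Potts model; see \cite{SWFU} for its use in inverse problems.

Finite difference versions of these models are well understood. Chambolle \cite{Ch95} proved that sums of truncated squares of nearest neighbor differences $\Gamma$-converge to a Mumford--Shah functional with Manhattan length. Fornasier and Ward \cite{FW} connected such sums with iterative thresholding. Longer range differences were treated in \cite{Go,Ch99}, and random lattices in \cite{Ruf}. The general theory of Bach, Braides and Cicalese \cite{BBC} allows multi-body interactions, provided that the energy is nondecreasing in all the differences $|u[k]-u[k']|$.

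\subsection{Wavelet Frame Based Approaches}

Let $W$ be the undecimated transform of a B-spline tight frame \cite{RS}, and let $\cY$ be a convex set of images. Zhang, Dong and Lu \cite{ZDL} introduced the model
\begin{equation}\label{l0}
\min_{u\in\cY}\ \frac12\|Au-f\|_2^2+\sum_i\lambda_i\|(Wu)_i\|_0 .
\end{equation}
They solved it by the penalty decomposition (PD) method of \cite{LZ}, which works on the subproblems
\begin{equation}\label{pen}
\min_{u\in\cY,\ \alpha}\ \frac12\|Au-f\|_2^2+\sum_i\lambda_i\|\alpha_i\|_0+\frac\varrho2\|Wu-\alpha\|_2^2
\end{equation}
for increasing values of $\varrho$. Their default frame is the piecewise linear one with four levels.

Several other frame based models have known continuum limits. Cai, Dong, Osher and Shen \cite{CDOS} related the $\ell_1$ analysis model to total variation and its higher order versions, and \cite{DSX} extends this to a larger convex class. The piecewise smooth model of \cite{CDS} is analyzed with the edge set held fixed, and that of \cite{CDZ} with a relaxed edge indicator. The closest work is by Dong, Lin, Shen and Xie \cite{DLSX}. They design a two-scale model that truncates the maximum of the coefficients over a growing neighborhood. Its limit, taken along sequences converging in the $SBV$ norm, is a functional of Mumford--Shah type. They note a kinship with $\ell_0$ regularization, but their theorem does not apply to \eqref{l0} or \eqref{pen}.

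\subsection{Motivations and Contributions}

Model \eqref{l0} was motivated in \cite{ZDL} as a compromise between sharp edges and smooth regions. This suggests a question that, to our knowledge, has not been studied: \emph{which variational model does it discretize, and what do its edges look like?}

The finite difference theory does not answer this question. A framelet coefficient can vanish through cancellation, so reducing the differences between pixels can increase the penalty. Hence the monotonicity hypothesis of \cite{BBC} fails. It is not even clear that a sharp edge is the cheapest one, since a profile with ringing might produce more cancellations. For piecewise cubic filters and for dilation $3$, there are indeed bands in which the sharp edge is not the sparsest (Remark \ref{fail}).

\subsection*{Contributions}
We treat the Haar and piecewise linear framelets with any number of levels and any positive weights on the high-pass bands. The results are as follows.
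\begin{itemize}
\item[1)] In every band, a sharp step has the fewest nonzero coefficients among all transitions between two gray values (Theorem \ref{edge}).
\item[2)] On $n\times n$ images, with weights of order $n$ and $\varrho/n^2\to\rho\in(0,\infty]$, the regularization term of \eqref{pen}, divided by $n^2$, $\Gamma$-converges to
\[
\frac{\rho\sigma}2\int|\nabla u|^2\,dx+\int_{J_u}\big(c_1|\nu_1|+c_2|\nu_2|\big)\,d\cH^1 ,
\]
with explicit $\sigma,c_1,c_2$ (Theorem \ref{gamma}). Model \eqref{l0} is the case $\rho=\infty$, and its limit admits only piecewise constant images.
\item[3)] At every resolution, a global minimizer of \eqref{l0} has $O(\lambda^{-1/2})$ corners per unit of edge length, where $\lambda$ is the size of the weights (Theorem \ref{corner}). In the scaling above it has $O(\sqrt n)$ corners, and the minimum converges at the rate $n^{-1/2}$ (Theorem \ref{rate}). These bounds are attained (Theorem \ref{stripe}).
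\end{itemize}
Slicing and averaging over translated grids are standard devices, which we take from \cite{Ch95,Go,Ch99}. Section \ref{method} contains the model and the general results. Section \ref{results} works out examples.

\section{Model and Analysis}\label{method}

We first fix notation. An image is a function $u$ on $\Z_n^2$, so the boundary conditions are periodic. Laurent polynomials act on images through the shifts $(z_du)[k]=u[k-e_d]$, $d=1,2$, and we put $\Delta_d=1-z_d$. A Laurent polynomial in one variable is identified with its sequence of coefficients. The number of nonzero entries is denoted by $\|\cdot\|_0$. We call
\[
\Ed(u)=\|\Delta_1u\|_0+\|\Delta_2u\|_0,\qquad \Co(u)=\|\Delta_1\Delta_2u\|_0
\]
the \emph{edge length} and the \emph{number of corners} of $u$. We use the convention $\infty\cdot0=0$.

Let $\T=\R/\Z$. From now on $\cY$ is the set of measurable functions $\T^2\to[0,1]$, with the $L^1$ distance, and $\cY_n$ is the set of images with values in $[0,1]$. We embed $\cY_n$ in $\cY$ by assigning the value $u[k]$ to the square $(k+[0,1)^2)/n$.

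For $u\in BV(\T^2)$ we write $\nabla u$ for the approximate gradient, $J_u$ for the jump set and $\nu$ for its unit normal. We use the following facts from \cite[Chapter 3]{AFP}. The set $J_u$ is countably rectifiable, and $\|u(\cdot+t)-u\|_{L^1}\le|t|\,|Du|(\T^2)$. Almost every slice $u^y=u(\cdot,y)$ is in $BV(\T)$, the absolutely continuous part of its derivative is $\partial_1u(\cdot,y)$, and
\begin{equation}\label{slice}
\int_\T\#J_{u^y}\,dy=\int_{J_u}|\nu_1|\,d\cH^1 .
\end{equation}
The same holds for vertical slices. Finally, $u\in SBV$ if and only if almost all its horizontal and vertical slices are in $SBV$.

\subsection{Model}

Fix $r=1$ (Haar) or $r=2$ (piecewise linear), and a number of levels $L\ge1$. Write $D_N(z)=1+z+\dots+z^{N-1}$. For $0\le j\le r$, $0\le l<L$ and $N=2^l$, the filters are
\[
h_j(z)=2^{-r}\tbinom rj^{1/2}(1+z)^{r-j}(1-z)^j,\qquad H_{l,j}(z)=h_j(z^N)\big(D_N(z)/N\big)^r .
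\]
Up to shifts and signs, the high-pass bands of $W$ are
\[
W_\beta=H_{l,i}(z_1)H_{l,j}(z_2),\qquad \beta=(l,i,j),\quad (i,j)\ne(0,0).
\]
We call $\beta$ \emph{axial} if $ij=0$ and \emph{mixed} otherwise. The degree of $H_{l,j}$ is
\[
m_l=r(2^{l+1}-1),
\]
and we put $m=m_{L-1}$. The coefficients of $H_{l,0}$ are nonnegative and sum to $1$. For $j\ge1$ we have $H_{l,j}=(1-z)G_{l,j}$, where $G_{l,j}$ is a constant multiple of
\begin{equation}\label{G}
(1+z^N)^{r-j}(1-z^N)^{j-1}D_N^{r+1}.
\end{equation}
Moreover $G_{l,1}(1)=\sqrt r\,2^{l-1}$, and $G_{l,j}(1)=0$ for $j\ge2$.

Each high-pass band has a weight $\lambda_\beta>0$, and $\lambda_*$ is the smallest weight. As usual, the low-pass band is not penalized. Put
\[
R(u)=\sum_\beta\lambda_\beta\|W_\beta u\|_0=R^\ax(u)+R^\mix(u),
\]
where the two terms collect the axial and the mixed bands. For $\rho\in(0,\infty]$ define
\[
R_{n,\rho}(u)=\sum_\beta\sum_{k\in\Z_n^2}\min\Big\{\frac{\lambda_\beta}n,\ \frac\rho2\,|W_\beta u[k]|^2\Big\},
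\]
so that $R_{n,\infty}=R/n$. Let $\Phi(u)=\frac12\|Au-f\|^2$, where $A$ is a bounded operator from $L^2(\T^2)$ to a Hilbert space. We study
\begin{equation}\label{model}
\min_{u\in\cY_n}\ \Phi(u)+R_{n,\rho}(u).
\end{equation}
The objective is lower semicontinuous on a compact set, so minimizers exist.

To recover the problems of \cite{ZDL}, multiply \eqref{model} by $n^2$. For $\rho=\infty$ this gives \eqref{l0} with weights $n\lambda_\beta$. For $\rho<\infty$ it gives \eqref{pen} with the same weights and $\varrho=n^2\rho$, after minimization over $\alpha$. The box constraint is the one used for deblurring in \cite{ZDL}, rescaled to $[0,1]$.

The limit involves the constants
\begin{equation}\label{const}
c_1=\sum_{l=0}^{L-1}m_l\sum_{j=1}^r\lambda_{l,j,0},\qquad
c_2=\sum_{l=0}^{L-1}m_l\sum_{j=1}^r\lambda_{l,0,j},\qquad
\sigma=\frac{r(4^L-1)}{12}.
\end{equation}
Note that $\sigma=\sum_lG_{l,1}(1)^2$. For $u\in\cY\cap SBV$ let
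\[
M_\rho(u)=\frac{\rho\sigma}2\int_{\T^2}|\nabla u|^2\,dx+\int_{J_u}\big(c_1|\nu_1|+c_2|\nu_2|\big)\,d\cH^1 ,
\]
and let $M_\rho=\infty$ on the rest of $\cY$. Thus $M_\infty$ is a Potts functional.

We record two coercivity estimates. The polynomials $h_0,\dots,h_r$ vanish at $1$ to distinct orders, so they form a basis of the polynomials of degree at most $r$. Consequently $\Delta_1$ and $\Delta_2$ are linear combinations of the high-pass operators of level $0$, and $\Delta_1\Delta_2$ is a linear combination of the mixed ones. Hence
\begin{equation}\label{coer0}
\lambda_*\Ed(u)\le2R(u),\qquad \lambda_*\Co(u)\le R^\mix(u).
\end{equation}
We also have $\min\{a,(t_1+\dots+t_q)^2\}\le q^2\sum_i\min\{a,t_i^2\}$. Therefore, for each fixed polynomial $p(z_1,z_2)$,
\begin{equation}\label{coer}
\sum_k\min\big\{1/n,\ \rho\,|(\Delta_d\,p\,u)[k]|^2\big\}\le CR_{n,\rho}(u),
\end{equation}
with $C$ independent of $n$, $\rho$ and $u$.

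\subsection{The Sparsest Edge}

Suppose that $w:\Z\to\R$ is constant near $-\infty$ and near $+\infty$, with different values. Then $v=(1-z)w$ is a Laurent polynomial with $v(1)\ne0$, and $H_{l,j}w=G_{l,j}v$. The unit step corresponds to $v=1$.

\begin{theorem}\label{edge}
Let $r\in\{1,2\}$, $l\ge0$ and $1\le j\le r$. Every real Laurent polynomial $v$ with $v(1)\ne0$ satisfies $\|G_{l,j}v\|_0\ge m_l$. Equality holds for $v=1$.
\end{theorem}

\begin{proof}
Since $G_{l,j}$ has degree $m_l-1$, the second claim follows from the first. Let $N=2^l$, and let $b=\sum_xb_xz^x$ be the product of $v$ and \eqref{G}. The \emph{points} of a residue class are the integers $x$ in it with $b_x\ne0$.

We use the classical sum rules. If $D_N^{q+1}$ divides $b$ and $Q$ is a polynomial of degree at most $q$, then
\[
B(Q):=\sum_{x\equiv a\ (\mathrm{mod}\ N)}b_xQ(x)
\]
does not depend on $a$. Indeed, $\sum_xb_xQ(x)\zeta^x=0$ for every $N$th root of unity $\zeta\ne1$, and Fourier inversion gives the claim. We write $X$ for the variable of $Q$.

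For $r=1$ we have $b=D_N^2v$. Here $B(1)=b(1)/N\ne0$, so every class modulo $N$ has a point. If $x$ is the only point of its class, then $x=B(X)/B(1)$. Thus at most one class has a single point, and $\|b\|_0\ge2N-1$.

Now let $r=2$. Call a class modulo $N$ \emph{thin} if it has at most three points. Let $\mathbb O$ be the ring of rational numbers with odd denominator. We shall find a number $\epsilon$ and a linear functional $\Lambda$ on quadratic polynomials, with $\Lambda(1)=1$, that have the following properties, where $\mu=\Lambda(X)$.
\begin{itemize}
\item[(a)] Every class has at least two points. If the class of $a$ has exactly two, then $2\mu\in2a+N\Z$.
\item[(b)] For every thin class $a$ there is $t_a\in a+N\mathbb O$ such that $\Lambda((X-t_a)^2)\in N^2(\epsilon+\mathbb O)$.
\end{itemize}

\emph{The band $j=1$.} Here $b=(1+z^N)D_N^3v$. Rescale $v$ so that $B(1)=1$, and take $\Lambda=B$. Since $D_{2N}$ divides $b$, the coefficients in each class modulo $2N$ sum to $1/2$. Each class modulo $N$ consists of two such half-classes, so it has at least two points. If it has exactly two, they both have coefficient $1/2$ and their sum is $2\mu$. This proves (a).

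In a thin class, one half-class has a single point $x$, with $b_x=1/2$. The other has points $y$ and $y'$, possibly equal. Therefore
\[
\Lambda\big((X-y)(X-y')\big)=\tfrac12(x-y)(x-y').
\]
The number $t_a=(y+y')/2$ lies in $a+N\Z$, and
\[
\Lambda\big((X-t_a)^2\big)=\Big(\frac{y-y'}2\Big)^2+\frac12(x-y)(x-y')\in N^2\Big(\frac12+\Z\Big),
\]
because $x-y$ and $x-y'$ are odd multiples of $N$. So (b) holds with $\epsilon=1/2$.

\emph{The band $j=2$.} Here $b=(1-z)D_N^4v$. Thus $B$ is defined on cubics, $B(1)=0$, and $B(X)=b'(1)/N\ne0$. In particular, every class has at least two points. Define $\Lambda$ by $\Lambda(Q')=B(Q)/B(X)$. If a class has exactly two points $x_1,x_2$, then $Q=(X-x_1)(X-x_2)$ has $B(Q)=0$. This gives $2\mu=x_1+x_2$ and proves (a).

In a thin class, choose elements $x_1,x_2,x_3$ that include all its points. Put $Q=\prod_i(X-x_i)$ and $t_a=(x_1+x_2+x_3)/3\in a+N\mathbb O$. Then $\Lambda(Q')=0$ and
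\[
Q'=3(X-t_a)^2+\sum_{i<i'}(x_i-t_a)(x_{i'}-t_a).
\]
The last sum lies in $N^2\mathbb O$, so (b) holds with $\epsilon=0$.

\emph{Counting the thin classes.} Let $a$ and $a'$ be distinct thin classes. Subtracting the two instances of (b) gives
\[
(t_a-t_{a'})(t_a+t_{a'}-2\mu)\in N^2\mathbb O .
\]
The first factor has $2$-adic valuation less than $l$, so the second lies in $N\mathbb O$. Thus
\[
a+a'-2\mu\in N\mathbb O .
\]
Since $N\mathbb O\cap\Z=N\Z$, the class $a$ determines the class $a'$. Hence there are at most two thin classes. If $a$ has only two points, then (a) would give $a'\equiv a\pmod N$, so no other class is thin. In all cases $\|b\|_0\ge4N-2=m_l$.
\end{proof}

\begin{remark}\label{fail}\rm
The arithmetic in this proof cannot be dispensed with. For $N=3$ and $v=-1+3z-3z^2+3z^3-z^4$ we have $v(1)=1$, while
\[
(1-z^3)D_3^3v=-1+6z^3+5z^4+9z^5-9z^8-5z^9-6z^{10}+z^{13}
\]
has $8<4N-2$ terms. The theorem also fails for the piecewise cubic framelets, where $r=4$. There $G_{0,3}$ is a multiple of $(1+z)(1-z)^2$, and $v=1+z$ yields a multiple of $(1-z^2)^2$, which has $3<m_0$ terms.
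\end{remark}

\subsection{Convergence of the Model}

In this subsection $\rho_n\in(0,\infty]$ and $\rho_n\to\rho\in(0,\infty]$. We prove a lower bound and an upper bound, and then combine them. The lower bound starts in one dimension, where $\Delta=1-z$ and $n$ may run through any subsequence.

\begin{lemma}\label{oned}
Let $w_n:\Z_n\to[0,1]$ converge to $w$ in $L^1(\T)$, and assume that
\[
S_n=\sum_k\min\{1,\ n\rho_n|\Delta w_n[k]|^2\}
\]
is bounded. Then $w\in SBV(\T)$. For $j\ge1$ and $\lambda>0$, the sums
\[
T_n=\sum_k\min\Big\{\lambda,\ \frac{n\rho_n}2|H_{l,j}w_n[k]|^2\Big\}
\]
satisfy
\[
\liminf_nT_n\ge\lambda m_l\,\#J_w+\frac\rho2\,G_{l,j}(1)^2\int_\T|w'|^2\,dx .
\]
If $\rho=\infty$, then $w'=0$ almost everywhere.
\end{lemma}

\begin{proof}
Write $G=G_{l,j}$. Since $H_{l,j}=G\Delta$, we have $T_n\le CS_n$. Pass to a subsequence along which $T_n$ tends to its lower limit.

Split $\Delta w_n=v_n+\eta_n$, where $v_n$ keeps the entries with $n\rho_n|\Delta w_n[k]|^2>1$. Then $\|v_n\|_0\le C$ and $n\sum_k\eta_n[k]^2\le C/\rho_n$. In particular $\eta_n\to0$ uniformly. Along a subsequence, the step functions $n\eta_n$ converge weakly in $L^2(\T)$ to some $\eta$, and $\eta=0$ if $\rho=\infty$.

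After a further extraction, the support of $v_n$ has a fixed number of points, and the offset between any two of them is either constant or divergent. Grouping the points with constant offsets, we can write
\[
v_n=\sum_{p=1}^Pz^{k_{n,p}}v_{n,p}.
\]
Here the Laurent polynomials $v_{n,p}$ have supports independent of $n$, and the mutual distances of the $k_{n,p}$ in $\Z_n$ tend to infinity. The coefficients are bounded, so we may also assume that $v_{n,p}\to v_p$ and $k_{n,p}/n\to x_p$. Passing to the limit in the distributional derivative gives
\[
Dw=\eta\,dx+\sum_pv_p(1)\,\delta_{x_p}.
\]
Thus $w\in SBV$ and $w'=\eta$. Moreover, at least $\#J_w$ of the $v_p$ have $v_p(1)\ne0$.

For each fixed $k$ we have $H_{l,j}w_n[k_{n,p}+k]\to(Gv_p)[k]$. If this limit is nonzero, the corresponding term of $T_n$ equals $\lambda$ for large $n$, because $n\rho_n\to\infty$. By Theorem \ref{edge}, at least $m_l\#J_w$ terms of $T_n$ eventually equal $\lambda$. This finishes the proof if $\rho=\infty$.

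Suppose $\rho<\infty$. Let $I_n$ consist of the indices whose term equals $\lambda$, together with the support of $Gv_n$. Its cardinality is bounded. The terms outside $I_n$ sum to
\[
\frac{\rho_n}2\big\|1_{I_n^c}\,nG\eta_n\big\|_{L^2(\T)}^2 .
\]
The functions inside the norm converge weakly to $G(1)\eta$, since $I_n$ occupies a set of measure $O(1/n)$. Weak lower semicontinuity of the norm completes the proof.
\end{proof}

\begin{theorem}\label{lower}
Let $u_n\in\cY_n$ be such that $R_{n,\rho_n}(u_n)$ is bounded. Then $(u_n)$ is precompact in $\cY$. If $u_n\to u$, then the lower limit of the contribution of the axial bands to $R_{n,\rho_n}(u_n)$ is at least $M_\rho(u)$.
\end{theorem}

\begin{proof}
By \eqref{coer} with $p=1$, only $O(n)$ entries $t$ of $\Delta_du_n$ satisfy $\rho_nt^2>1/n$, and the squares of the others have a bounded sum. All entries are at most $1$ in absolute value. The Cauchy--Schwarz inequality now shows that
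\[
|Du_n|(\T^2)=\frac1n\sum_d\|\Delta_du_n\|_{\ell_1}
\]
is bounded. This proves compactness, and every limit $u$ is in $BV$.

Fix a band $(l,j,0)$ and put $w_n=H_{l,0}(z_2)u_n$. Then $w_n\in\cY_n$ and $w_n\to u$ in $L^1$. Pass to a subsequence that realizes the lower limit of the contribution of this band, and along which $w_n^y\to u^y$ in $L^1(\T)$ for almost every $y$.

Let $S_n(y)$ and $T_n(y)$ be the sums of Lemma \ref{oned} for the row $w_n^y$, with $\lambda=\lambda_{l,j,0}$. The contribution of the band is exactly $\int T_n\,dy$, and $\int S_n\,dy\le C$ by \eqref{coer}. Fix $\varepsilon>0$. By Fatou's lemma, $\liminf_n(T_n+\varepsilon S_n)(y)$ is finite for almost every $y$. For such $y$, apply Lemma \ref{oned} along a subsequence realizing this lower limit. We find that $u^y\in SBV$, and by \eqref{slice},
\[
\liminf_n\int T_n\,dy+C\varepsilon\ge\lambda_{l,j,0}\,m_l\int_{J_u}|\nu_1|\,d\cH^1+\frac\rho2\,G_{l,j}(1)^2\int|\partial_1u|^2\,dx .
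\]
The bands $(l,0,j)$ are treated in the same way with vertical slices. Hence $u\in SBV$. Let $\varepsilon\to0$ and sum over the axial bands.
\end{proof}

The mixed bands were discarded in this bound. We next show that nothing was lost, because edges can be made horizontal and vertical at no cost in $M_\rho$.

\begin{theorem}\label{upper}
For every $u\in\cY$ there are $u_n\in\cY_n$ with $u_n\to u$ and $\limsup_nR_{n,\rho_n}(u_n)\le M_\rho(u)$.
\end{theorem}

\begin{proof}
We may assume $M_\rho(u)<\infty$. Call $v\in\cY$ \emph{tiled} if it is bilinear on each half-open square of some axis-parallel square grid. We prove the theorem for tiled functions, and then approximate $u$ by tiled functions $v_\delta$ with $\limsup_{\delta\to0}M_\rho(v_\delta)\le M_\rho(u)$. A diagonal argument gives the result.

\emph{Step 1: tiled functions.} Let $v$ be tiled with $M_\rho(v)<\infty$. Along a side of the grid, the jump of $v$ is affine. It therefore vanishes either identically or at no more than one point, and $J_v$ is a union of sides up to finitely many points.

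Put $u_n[k]=v(k/n)$, so that $u_n\to v$. A coefficient of level $l$ depends on a window of $(m_l+1)^2$ pixels. For large $n$, the samples of a window lie in one, two or four squares. Suppose first that $\rho<\infty$.

If they lie in one square, Taylor's formula gives
\[
W_{l,1,0}u_n[k]=n^{-1}G_{l,1}(1)\,\partial_1v(k/n)+O(n^{-2}),
\]
and similarly for the band $(l,0,1)$. All other coefficients are $O(n^{-2})$. These windows contribute at most $\frac{\rho\sigma}2\int|\nabla v|^2+o(1)$.

There are $O(n)$ windows that straddle a side across which $v$ is continuous. Their coefficients are $O(1/n)$, so they contribute $o(1)$.

A vertical side of length $\ell$ in $J_v$ is straddled by at most $m_l(\ell n+1)$ windows of level $l$ that meet only two squares. For these windows, the coefficients in the bands $(l,i,j)$ with $j\ge1$ are $O(1/n)$, since those bands contain the factor $\Delta_2$. Each coefficient in a band $(l,i,0)$ costs at most $\lambda_{l,i,0}/n$. The total is at most $c_1\ell+o(1)$. A horizontal side likewise contributes at most $c_2\ell+o(1)$.

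Only $O(1)$ windows meet four squares, and they contribute $O(1/n)$. Altogether $\limsup R_{n,\rho_n}(u_n)\le M_\rho(v)$. If $\rho=\infty$, then $v$ is constant on each square. Every coefficient estimated above by $O(1/n)$ or $O(n^{-2})$ is then zero, as are all coefficients of the windows inside one square. The same conclusion follows.

\emph{Step 2: approximation.} Let $1/\delta$ be a large integer. Consider the grid with nodes $\tau+\delta\Z^2$, where $\tau$ is uniform in $[0,\delta)^2$. Almost surely, the slices of $u$ along the grid lines are piecewise $H^1$, are continuous at the nodes, and agree with $u$ there.

A \emph{bond} is a segment joining adjacent nodes. It is \emph{broken} if the slice has a jump on it, and \emph{intact} otherwise. Let $b_d$ be the number of broken bonds in direction $e_d$, and let $\xi_\gamma$ be the increment of $u$ along an intact bond $\gamma$ of direction $e_d$. By \eqref{slice} and the Cauchy--Schwarz inequality,
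\begin{equation}\label{bonds}
\E[\delta b_d]\le\int_{J_u}|\nu_d|\,d\cH^1,\qquad \xi_\gamma^2\le\delta\int_\gamma|\partial_du|^2 .
\end{equation}
Averaging the second inequality gives $\E\sum_\gamma\xi_\gamma^2\le\int|\nabla u|^2$.

Cut each cell of the grid into four quarters. On the quarter containing the node $x$, let $v$ be the bilinear function with the following values at its vertices.
\begin{itemize}
\item At $x$, the value is $u(x)$.
\item At the midpoint of a bond $[x,x']$, it is $(u(x)+u(x'))/2$ if the bond is intact, and $u(x)$ if it is broken.
\item At the center of the cell, it is the mean of $u$ over the nodes connected to $x$ by intact bonds of this cell, including $x$.
\end{itemize}
Then $v$ is tiled. It can jump only across the segments of length $\delta$ that bisect broken bonds perpendicularly. Its jump energy is therefore at most $\delta(c_1b_1+c_2b_2)$. If $\rho=\infty$, then all $\xi_\gamma$ vanish and $\nabla v=0$.

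Suppose $\rho<\infty$. On a cell with four intact bonds, $v$ is the usual bilinear interpolant, and convexity bounds its Dirichlet integral by half the sum of the four $\xi_\gamma^2$. On any other cell, the Dirichlet integral is at most a constant times the sum of $\xi_\gamma^2$ over the intact bonds of the cell. There are at most $2(b_1+b_2)$ cells of the second kind, and
\[
\xi_\gamma^2\le\delta^{3/2}+\delta\int_\gamma\big(|\nabla u|^2-\delta^{-1/2}\big)_+ .
\]
By \eqref{bonds}, their expected total contribution is at most
\[
C\delta^{1/2}+C\int_{\T^2}\big(|\nabla u|^2-\delta^{-1/2}\big)_+\,dx=o(1).
\]
Thus in both cases $\E M_\rho(v)\le M_\rho(u)+o(1)$.

Finally, $v(x)$ is a convex combination of the values of $u$ at the four nodes around $x$. The offset of each of these nodes from $x$ is uniform on a square of side $\delta$. The translation estimate in $BV$ gives $\E\|v-u\|_{L^1}\le C\delta$. Some $\tau$ therefore yields a function $v_\delta$ with
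\[
M_\rho(v_\delta)+\delta^{-1/2}\|v_\delta-u\|_{L^1}\le M_\rho(u)+o(1).\qedhere
\]
\end{proof}

The two bounds together identify the continuum model.

\begin{theorem}\label{gamma}
Extend $R_{n,\rho_n}$ by $+\infty$ outside $\cY_n$. Then $R_{n,\rho_n}$ $\Gamma$-converges to $M_\rho$ in $\cY$, and
\[
\min_{\cY_n}\,(\Phi+R_{n,\rho_n})\longrightarrow\min_\cY\,(\Phi+M_\rho).
\]
Every sequence of global minimizers is precompact, and its cluster points minimize $\Phi+M_\rho$. Along such a sequence, the contribution of the mixed bands tends to zero.
\end{theorem}

\begin{proof}
Theorems \ref{lower} and \ref{upper} are the two inequalities defining $\Gamma$-convergence. The function $\Phi$ is continuous on $\cY$, because $\|u-v\|_{L^2}^2\le\|u-v\|_{L^1}$ there. Minimizers $u_n$ have energy at most $\Phi(0)$, so they are precompact. If a subsequence tends to $u$, then for every $v\in\cY$,
\[
\Phi(u)+M_\rho(u)\le\liminf(\Phi+R_{n,\rho_n})(u_n)\le\limsup(\Phi+R_{n,\rho_n})(u_n)\le\Phi(v)+M_\rho(v).
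\]
Thus $u$ is a minimizer, and $v=u$ shows that the minima converge. The first inequality already holds with the axial bands alone, so the mixed contribution must vanish in the limit.
\end{proof}

\subsection{Corners of the Minimizers}

We now return to the $\ell_0$ model and study the effect of the mixed bands at finite resolution. Until the end of the proof of Theorem \ref{corner}, $C$ depends only on $r$, $L$ and $\max_\beta\lambda_\beta/\lambda_*$. Put
\[
P(u)=c_1\|\Delta_1u\|_0+c_2\|\Delta_2u\|_0,
\]
so that $M_\infty(u)=P(u)/n$ on $\cY_n$.

Write $H_{l,0}(z)=1+(1-z)U_l(z)$, where $\deg U_l<m_l$. For $i,j\ge1$,
\[
W_{l,i,0}=G_{l,i}(z_1)\big(\Delta_1+U_l(z_2)\Delta_1\Delta_2\big),\qquad
W_{l,i,j}=G_{l,i}(z_1)G_{l,j}(z_2)\Delta_1\Delta_2 .
\]
Counting terms here and in the analogous formula for $W_{l,0,j}$, we obtain
\begin{equation}\label{RP}
R(u)\le P(u)+C\lambda_*\Co(u).
\end{equation}

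For a bound in the opposite direction, call a pixel $k$ \emph{clean} if $u$ is constant on $k+\{-m,\dots,m\}^2$. At most $(2m+1)^2\Ed(u)$ pixels are not clean.

\begin{lemma}\label{cross}
Suppose that $k$ and $k+ae_1$ are clean, where $1\le a\le n$, and that $u$ has different values at these pixels. Then every band $(l,j,0)$ has at least $m_l$ nonzero coefficients at the pixels $k+te_1$, $1\le t\le a$. The same holds in the vertical direction.
\end{lemma}

\begin{proof}
Put $w[t]=(H_{l,0}(z_2)u)[k+te_1]$. This equals $u[k]$ for $|t|\le m$, and $u[k+ae_1]$ for $|t-a|\le m$. Let $\bar w$ agree with $w$ on $[0,a]$ and be constant on $(-\infty,0]$ and on $[a,\infty)$. Then $H_{l,j}\bar w[t]$ equals $W_{l,j,0}u[k+te_1]$ for $1\le t\le a$, and it vanishes for all other $t$. Apply Theorem \ref{edge} to $v=(1-z)\bar w$.
\end{proof}

The next lemma shows that an image can be replaced by a block image with few corners and almost no increase in the axial cost.

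\begin{lemma}\label{coarse}
For $u\in\cY_n$ and an integer $1\le s\le n$, there is a random image $\tilde u\in\cY_n$ such that
\begin{gather}
\E\|\tilde u-u\|_{\ell_1}\le2s\Ed(u),\qquad \E\Co(\tilde u)\le2\Ed(u)/s,\label{co1}\\
\E P(\tilde u)\le\min\big\{P(u),\ R^\ax(u)+C\lambda_*\Ed(u)/s\big\}.\label{co2}
\end{gather}
\end{lemma}

\begin{proof}
Partition $\Z_n$ into intervals with lengths in $[s,2s)$. Form the product partition of $\Z_n^2$ and translate it by a uniformly random element of $\Z_n^2$. On each block, let $\tilde u$ take the value of $u$ at the lower left pixel of the block, which we call its anchor.

A pixel is joined to its anchor by fewer than $2s$ horizontal and fewer than $2s$ vertical steps. Each step is uniformly distributed over the steps in its direction. This gives the first bound in \eqref{co1}.

Consider a block of width $a_1$ and height $a_2$, with anchor $k$. Let $\chi$ be the indicator of the event $u[k]\ne u[k+a_1e_1]$. With sums taken over the blocks,
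\[
\|\Delta_1\tilde u\|_0=\sum a_2\chi,\qquad \E\chi\le a_1\|\Delta_1u\|_0/n^2,\qquad \sum a_1a_2=n^2 .
\]
Hence $\E\|\Delta_1\tilde u\|_0\le\|\Delta_1u\|_0$. The same holds vertically, so $\E P(\tilde u)\le P(u)$.

A corner of $\tilde u$ can occur only at an end of a vertical block side with $\chi=1$. Thus $\Co(\tilde u)\le2\sum\chi\le2\|\Delta_1\tilde u\|_0/s$, which gives the second bound in \eqref{co1}.

Let $\chi'$ be the indicator that $k$ or $k+a_1e_1$ is not clean. Then $\E\chi'\le C\Ed(u)/n^2$. By Lemma \ref{cross},
\[
c_1\chi\le\sum_{l}\sum_{j\ge1}\lambda_{l,j,0}\,\#\{1\le t\le a_1:\ W_{l,j,0}u[k+te_1]\ne0\}+c_1\chi' .
\]
Multiply by $a_2$, take expectations and sum over the blocks. Since $\sum a_2\le n^2/s$, we get
\[
c_1\E\|\Delta_1\tilde u\|_0\le\sum_{l}\sum_{j\ge1}\lambda_{l,j,0}\|W_{l,j,0}u\|_0+C\lambda_*\Ed(u)/s .
\]
Adding the vertical counterpart proves \eqref{co2}.
\end{proof}

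The following theorem involves no limit and no scaling assumption. It applies to \eqref{l0} on $\cY_n$ with $K=\max_{v\in\cY_n}\|A^\top(Av-f)\|_\infty$. For denoising, or for deblurring with a probability kernel, one can take $K=1$ when the data lie in $[0,1]$.

\begin{theorem}\label{corner}
Let $F:\cY_n\to\R$ satisfy $|F(u)-F(v)|\le K\|u-v\|_{\ell_1}$ with $K>0$. Then every global minimizer $u$ of $F+R$ on $\cY_n$ satisfies
\[
\Co(u)\le C\sqrt{K/\lambda_*}\ \Ed(u).
\]
\end{theorem}

\begin{proof}
Compare $u$ with the image $\tilde u$ of Lemma \ref{coarse}. By minimality and \eqref{RP},
\[
R(u)\le\E\big[F(\tilde u)-F(u)+R(\tilde u)\big]\le R^\ax(u)+C\,(Ks+\lambda_*/s)\Ed(u).
\]
By \eqref{coer0}, it follows that
\[
\lambda_*\Co(u)\le R^\mix(u)\le C\,(Ks+\lambda_*/s)\Ed(u).
\]
Put $t=\sqrt{\lambda_*/K}$. If $1\le t\le n$, take $s=\lfloor t\rfloor$. If $t<1$, the claim follows from $\Co(u)\le2\Ed(u)$. If $t>n$, comparison with the zero image gives $R(u)\le Kn^2<\lambda_*$. Then $R(u)=0$, and so $\Co(u)=0$.
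\end{proof}

Having few corners limits the accuracy of an image. We say that $g\in\cY\cap BV$ has an \emph{oblique edge} if $\nu_1\nu_2\ne0$ on a subset of $J_g$ of positive $\cH^1$ measure.

\begin{lemma}\label{oblique}
If $g$ has an oblique edge, then there is $c>0$ such that
\[
\|u-g\|_{L^2}^2\ge\frac c{\Co(u)+1}\qquad\text{for all $n$ and all }u\in\cY_n .
\]
\end{lemma}

\begin{proof}
Define
\[
\square_tg(x)=g(x+te_1+te_2)-g(x+te_1)-g(x+te_2)+g(x).
\]
By rectifiability, the oblique part of $J_g$ contains a set $S$ with $0<\cH^1(S)<\infty$ that lies in a single Lipschitz graph. In particular $\cH^1(S\cap B(y,3t))\le Ct$ for all $y$ and all small $t$.

For $x\in S$, the functions $g(x+t\,\cdot)$ converge in $L^2_{\rm loc}$, as $t\to0$, to a function $g_x$ that takes two different values on the two sides of an oblique line. Such a line separates one vertex of a unit square from the other three for an open set of positions of the square. Therefore
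\[
t^{-2}\int_{B(x,3t)}|\square_tg|^2\longrightarrow\int_{B(0,3)}|\square_1g_x|^2>0 .
\]
Integrate over $S$. By Fubini's theorem, the integral of the left side is at most $Ct^{-1}\|\square_tg\|_{L^2}^2$. By Fatou's lemma, there are $a>0$ and $t_0\in(0,1)$ such that $\|\square_tg\|_{L^2}\ge a\sqrt t$ for $t\le t_0$.

For $u\in\cY_n$, the value $\square_tu(x)$ is the sum of $\Delta_1\Delta_2u[k]$ over the points $k/n\in x+(0,t]^2$. Hence $\square_tu$ vanishes outside a set of measure $t^2\Co(u)$. Also $|\square_tu|\le2$. It follows that
\[
a\sqrt t\le4\|u-g\|_{L^2}+2t\sqrt{\Co(u)} .
\]
For $t=\min\{t_0,a^2/16\}/(\Co(u)+1)$, the last term is at most $a\sqrt t/2$. The lemma follows.
\end{proof}

To obtain rates, we assume that for some $K>0$,
\begin{equation}\label{lip}
|\Phi(u)-\Phi(v)|\le K\|u-v\|_{L^1}\qquad\text{for all }u,v\in\cY .
\end{equation}
This holds whenever $A^*(Av-f)$ is bounded in $L^\infty$, uniformly over $v\in\cY$. With bounded data it covers denoising, inpainting, convolution with an integrable kernel and the Radon transform. Write
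\[
E_n^*=\min_{\cY_n}(\Phi+R/n),\qquad E^*=\min_\cY(\Phi+M_\infty).
\]
From here on, constants may depend on everything except $n$ and the choice of minimizer.

\begin{theorem}\label{rate}
Assume \eqref{lip}, and let $u_n$ be any global minimizer of $\Phi+R/n$ on $\cY_n$. Then the following hold.
\begin{itemize}
\item[(i)] $|E_n^*-E^*|\le Cn^{-1/2}$.
\item[(ii)] $\Co(u_n)\le C\sqrt n$. In particular, the $n\times n$ matrix $u_n$ has rank $O(\sqrt n)$.
\item[(iii)] For every $g\in\cY\cap BV$ with an oblique edge, there is $c>0$ such that $\|u_n-g\|_{L^2}^2\ge cn^{-1/2}$ for all $n$.
\end{itemize}
\end{theorem}

\begin{proof}
Since $E_n^*\le\Phi(0)$, estimate \eqref{coer0} gives $\Ed(u_n)\le Cn$. The function $F=n\Phi$ has Lipschitz constant $K/n$ in the $\ell_1$ norm. So Theorem \ref{corner} gives $\Co(u_n)\le C\sqrt n$. Each of the operators $\Delta_1,\Delta_2$ lowers the rank by at most one, whence $\operatorname{rank}u_n\le\Co(u_n)+2$. This proves (ii), and (iii) follows from Lemma \ref{oblique}.

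For (i), let $s=\lfloor\sqrt n\rfloor$. Lemma \ref{coarse} applied to $u_n$ gives
\[
E^*\le\E\big[\Phi(\tilde u_n)+P(\tilde u_n)/n\big]\le E_n^*+C(s/n+1/s).
\]
Conversely, let $u$ minimize $\Phi+M_\infty$. Put $v[k]=u((k+\theta)/n)$, with $\theta$ uniform in $[0,1)^2$. Almost every slice of $u$ is piecewise constant, so \eqref{slice} gives $\E P(v)\le nM_\infty(u)$. In particular $\E\Ed(v)\le Cn$. The translation estimate gives $\E\|v-u\|_{L^1}\le C/n$. Apply Lemma \ref{coarse} to $v$ and use \eqref{RP}:
\[
E_n^*\le\E\big[\Phi(\tilde v)+P(\tilde v)/n+C\Co(\tilde v)/n\big]\le E^*+C(s/n+1/s).\qedhere
\]
\end{proof}

\section{Examples}\label{results}

This section evaluates the limit for the standard frames and solves one test problem up to constants. All statements are derived analytically.

\subsection{The Constants of the Standard Frames}

If every weight equals $\lambda$, then \eqref{const} gives $c_1=c_2=r^2(2^{L+1}-2-L)\lambda$. Table \ref{table1} lists the first values. Its last entry corresponds to the default frame of \cite{ZDL}. Haar framelets with parameters $(4\lambda,2\rho)$ have the same limit as piecewise linear framelets with parameters $(\lambda,\rho)$. Thus neither the additional vanishing moment nor additional levels change the form of the limit.

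\begin{table}[ht]
\caption{The pair $(c_1/\lambda,\ \sigma)$ for equal weights}\label{table1}
\centering
\begin{tabular}{|l||c|c|c|c|}
\hline
 & $L=1$ & $L=2$ & $L=3$ & $L=4$\\
\hline
Haar & $(1,\,1/4)$ & $(4,\,5/4)$ & $(11,\,21/4)$ & $(26,\,85/4)$\\
Piecewise linear & $(4,\,1/2)$ & $(16,\,5/2)$ & $(44,\,21/2)$ & $(104,\,85/2)$\\
\hline
\end{tabular}
\end{table}

\subsection{Denoising a Diagonal Stripe}

Let $A=I$, and let $f$ be the indicator of the stripe $\{x:\ x_1+x_2\in[0,\frac12)+\Z\}$. Every horizontal or vertical circle crosses two edges, so $M_\infty(f)=2(c_1+c_2)$.

Sampling $f$ does not achieve this cost. Take one Haar level with equal weights, and put $u[k]=f(k/n)$ for $n\ge4$. In every row there are four windows in which exactly one pixel differs from the others, and each has three nonzero high-pass coefficients. Hence $R(u)/n=12\lambda$, whereas $M_\infty(f)=4\lambda$. The minimizers avoid this excess by forming a staircase, whose scale we now determine. The notation $\asymp$ means that the ratio is bounded above and below by positive constants for large $n$.

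\begin{theorem}\label{stripe}
Let $r\in\{1,2\}$ and $L\ge1$, and let the weights be positive with $c_1,c_2\le1/64$. For the stripe $f$, all global minimizers $u_n$ of $\Phi+R/n$ on $\cY_n$ satisfy
\[
\Ed(u_n)\asymp n,\qquad \Co(u_n)\asymp\sqrt n,\qquad \|u_n-f\|_{L^2}^2\asymp n^{-1/2},
\]
and $E_n^*-E^*\asymp n^{-1/2}$.
\end{theorem}

\begin{proof}
Consider one row of an image $u\in\cY_n$. Let $\omega$ be the weighted number of its nonzero coefficients in the bands $(l,j,0)$. Let $\theta$ be the fraction of its pixels that are not clean, and let $\varepsilon$ be the mean of $|u-f|^2$ over the strip that it occupies.

If the row has two clean pixels with different values, then Lemma \ref{cross}, applied to both arcs between them, gives $\omega\ge2c_1$. Otherwise $u$ is constant outside a fraction $\theta$ of the row. Since $f$ takes each of the values $0$ and $1$ on half of every horizontal circle, we then have $\varepsilon\ge\frac14-\theta$. As $2c_1\le1/32$, both cases give
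\[
\omega+\varepsilon/8\ge2c_1-\theta/8 .
\]
Average over the rows, add the corresponding inequality for the columns, and use \eqref{coer0}. This yields
\begin{equation}\label{gap}
\Phi(u)+\frac{R(u)}n\ge2(c_1+c_2)+\frac14\|u-f\|_{L^2}^2+\frac{\lambda_*\Co(u)}n-\frac{C\Ed(u)}{n^2}.
\end{equation}
Take $u=u_n$. We have $\Ed(u_n)\le Cn$ and $E^*\le2(c_1+c_2)$, and \eqref{lip} holds with $K=1$. By \eqref{gap} and Theorem \ref{rate}(i),
\[
\frac14\|u_n-f\|_{L^2}^2+\frac{\lambda_*\Co(u_n)}n\le E_n^*-E^*+\frac Cn\le Cn^{-1/2}.
\]
Both terms on the left are therefore $O(n^{-1/2})$. Lemma \ref{oblique} turns the upper bound on each of them into a lower bound of the same order on the other. The same display then gives $E_n^*-E^*\ge cn^{-1/2}$ for large $n$.

Finally, $\Phi(u_n)\to0$, so \eqref{gap} gives $R(u_n)\ge cn$ for large $n$. By \eqref{RP} and $\Co\le2\Ed$, this implies $\Ed(u_n)\ge cn$.
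\end{proof}

Thus a minimizer has about $\sqrt n$ pixels of edge per corner, and parts (i)--(iii) of Theorem \ref{rate} cannot be improved.

\begin{remark}\rm
This effect is not caused by the Manhattan length. Consider the finite difference Potts model $\Phi+P/n$, which measures edges in the same way. A nonconstant row has at least two jumps, so the argument above gives
\[
\Phi(u)+P(u)/n\ge2(c_1+c_2)+\tfrac14\|u-f\|_{L^2}^2 .
\]
The sampled stripe has energy $2(c_1+c_2)+O(1/n)$ in that model. Its minimizers therefore have squared error $O(1/n)$, compared with order $n^{-1/2}$ for the framelet model.
\end{remark}

\section{Conclusion}\label{conclude}

For Haar and piecewise linear framelets, the $\ell_0$ model of \cite{ZDL} discretizes a Potts model with Manhattan length. Its penalty subproblems discretize Mumford--Shah models in which the penalty parameter sets the weight of the Dirichlet term. The axial bands determine the cost of an edge, and the mixed bands charge for corners. The latter charge vanishes in the limit, but it forces oblique edges into staircases and slows the convergence to the sharp rate $n^{-1/2}$.

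Our statements on minimizers concern global ones, which the PD method is not guaranteed to find. We have also not determined the limit for the piecewise cubic framelets. By Remark \ref{fail}, the cheapest edge profile for those frames depends on the weights.

\end{document}
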